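# Online Allocation with Noisy Forecasts: Santa Claus and General Maximization Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In online allocation, divisible items arrive one at a time and are split among $m$ agents. Cohen and Panigrahi (ICALP 2023) showed that one learned parameter per agent gives a near-optimal allocation for every monotone homogeneous objective. Their guarantee tolerates errors in the parameters. We study errors in the data from which such parameters are computed. The algorithm receives an unordered forecast of the items, and an adversary then changes every utility by a factor of up to $\eta$ and chooses the arrival order.

For every fixed $\eta>1$, we show that the optimal competitive ratio for the Santa Claus problem in this model is $\exp((\log\log m)^{\Theta(1)})$. We give a deterministic algorithm with ratio $\exp(O((\log\log m)^3))$, which applies to every monotone homogeneous maximization objective, and we prove a lower bound of $(\log m)^{\Omega(\log\eta)}$ for all algorithms. In contrast, the best ratio of a memoryless rule, such as proportional allocation with learned parameters, is $\exp(\Theta(\sqrt{\log m}))$. Without a forecast the ratio is $\Theta(m)$.

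## 1 Introduction

In online allocation, each arriving item reveals its utility to each of $m$ agents and must be divided among them at once. We consider the problem of maximizing a function of the agents' total utilities. The main examples are the minimum utility (the Santa Claus, or MaxMin, objective) and the geometric mean (Nash welfare). Both have worst-case competitive ratio $\Theta(m)$, so no algorithm does much better than splitting every item evenly (see [BGGJ22, CP23]).

Predictions remove this barrier. Call an objective $f$ *well-behaved* if it has two properties:

- *Monotonicity:* $f(\ell)\ge f(\ell')$ whenever $\ell\ge\ell'$ coordinatewise.
- *Homogeneity:* $f(c\ell)=c f(\ell)$ for all $c>0$.

Cohen and Panigrahi [CP23] showed that every well-behaved objective can be optimized within $1\pm\epsilon$ by giving agent $i$ a share of item $j$ proportional to $w_i p_{i,j}^{\alpha}$. Here $p_{i,j}$ is the utility, $w_i$ is a learned parameter, and $\alpha$ is a large exponent.

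**Noisy Forecasts.** In applications, the parameters are fitted to a forecast of the input, such as yesterday's items, and today's utilities differ from the forecast. The large exponent magnifies this difference: changing utilities by a factor $\eta$ can change a share by a factor close to $\eta^{2\alpha}$. We ask how much of the value of a forecast survives such errors, if the algorithm may use the forecast in any way.

If each item arrived with the name of its counterpart in the forecast, we could copy an optimal allocation of the forecast and lose only $\eta^2$. As in [CP23], however, items are anonymous. An item may resemble many forecast items that are meant for different agents. Resemblance is also not transitive, so the items cannot simply be grouped into types.

### 1.1 Our Results

Competitive ratios in this paper are at least 1. Our main result is the following.

**Theorem 1.1 (Informal).** *Suppose every forecast utility is correct within a factor $\eta\ge2$. For every well-behaved maximization objective, there is a deterministic online algorithm with competitive ratio $\eta^{O((\log\log m)^3)}$. It does not need to know $\eta$.*

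The bound does not depend on the number of items or the range of the utilities. One might hope for a bound that depends on $\eta$ alone, as [CP23] obtain for errors in the parameters. This is impossible, even for errors of one percent.

**Theorem 1.2 (Informal).** *For every fixed $\eta>1$, every online algorithm for the Santa Claus problem has competitive ratio $\eta^{\Omega(\log\log m)}=(\log m)^{\Omega(\log\eta)}$.*

**Comparison to Prior Work.** An algorithm is *memoryless* if its division of an item depends only on that item and on the forecast. Proportional allocations with fixed learned parameters [LLMV20, LX21, CP23] are memoryless. We determine the best guarantee in this class.

**Theorem 1.3 (Informal).** *For every fixed $\eta>1$, the optimal competitive ratio of a memoryless algorithm for the Santa Claus problem is $\exp(\Theta(\sqrt{\log\eta\,\log m}))$. The rule of [CP23] attains it with a suitably smaller exponent.*

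Thus Theorem 1.1 lowers the exponent from $\sqrt{\log m}$ to a power of $\log\log m$, which no memoryless rule can do with any number of parameters. We know of no earlier subpolynomial guarantee in this model. Our algorithm pays for this by storing the whole forecast. We also do not determine the exact power of $\log\log m$, which lies between 1 and 3.

### 1.2 Our Techniques

We regard the forecast items as *sites* in a metric space. An arrival can stand in for a site at distance $d$, at a loss of $\eta^{d}$. We want to supply all but a $1/\mathrm{poly}(m)$ fraction of the sites.

We maintain an auxiliary matching with rearrangements, and send each real arrival to the end of a short augmenting path. A site that is not supplied in this way has an exponentially expanding neighborhood. If the sites in that neighborhood can still expect arrivals, the unsupplied site divides its demand among them. Each takes on a very small demand, which can afford augmenting paths of twice the length. After $O(\log\log m)$ such rounds, the remaining demand is negligible.

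The difficulty is that the neighborhood may already be exhausted. To prevent this, we recursively collect supply at the neighbors in advance, and use it to pay for removing them from the matching. A site now fails only if the recursive call failed on much of its neighborhood. The site also learns of its failure early enough to try again. Each layer of recursion therefore *squares* the fraction of failures, and depth $O(\log\log m)$ suffices.

For the lower bound we take a product of high-girth graphs and reveal a victim agent one coordinate at a time. Each coordinate costs the algorithm a factor $\eta^{\Omega(1)}$ and roughly doubles $\log m$.

### 1.3 Related Work

Learned weights were introduced for online load balancing by Lattanzi et al. [LLMV20] and extended in [LX21, CP23, CP25]. Lavastida et al. [LMRX21] proposed robustness to changes in the instance, measured through the number of items of each type. Eliáš et al. [EKMM24] also use predicted type counts.

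Knowing each agent's total utility gives a logarithmic ratio for Nash welfare [BGGJ22], but only $\tilde O(\sqrt m)$ for Santa Claus [BKM22]. For indivisible goods, Neoh et al. [NPT25] study predicted multisets of values. Chen [Che26] studies multiplicative errors, with item-value guarantees in which the algorithm is told which prediction belongs to each arrival. When the forecast is a random sample and items are small, near-optimal algorithms are known [GSW25, FSW26]. Measuring error by a matching between predicted and actual requests follows Azar et al. [APT22].

We use several known ideas. Serving a request at the end of an augmenting path comes from online metric matching [KP93, KMV94]. The monotonicity of distances under shortest augmentations is due to Edmonds and Karp [EK72]. Expansion from spare capacity appears in [GKS14, BHR19], and our level sets are essentially threshold sets of the server necessities of [BHR19]. The halving argument in Section 3.2 follows [ANR95].

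**Organization.** Section 2 states the results and reduces the upper bound to a covering problem, which we solve in Section 3. Section 4 gives the lower bound, and Section 5 treats memoryless algorithms. Section 6 extends the algorithm to all well-behaved maximization objectives and to unknown $\eta$.

## 2 Preliminaries and Results

### 2.1 Problem Definition

There are $m\ge4$ agents. Item $j$ has weight $p_{i,j}>0$ for agent $i$. When it arrives, the algorithm chooses fractions $x_{i,j}\ge0$ with $\sum_i x_{i,j}=1$. The *load* of agent $i$ is $\ell_i=\sum_j x_{i,j}p_{i,j}$. Any part of an item that our algorithms do not use is allocated arbitrarily.

A *forecast* $\hat P$ is a finite set $Y$ of *sites* with weights $\hat p_{i,y}>0$, given in advance. An instance $P$ is *$\eta$-close* to $\hat P$ if there is a bijection $\pi$ from items to sites such that
$$\hat p_{i,\pi(j)}/\eta\ \le\ p_{i,j}\ \le\ \eta\,\hat p_{i,\pi(j)}\qquad\text{for all } i,j.$$
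The algorithm never sees $\pi$, and the arrival order is arbitrary. A *plan* is an allocation $\hat x$ of the forecast. Its loads are denoted $\hat\ell_i$.

Our upper bound holds for each agent separately.

**Theorem 2.1.** *There is a deterministic online algorithm that, given $\eta\ge2$, a forecast and a plan, achieves*
$$\ell_i\ \ge\ \eta^{-O((\log\log m)^3)}\,\hat\ell_i\qquad\text{for all } i$$
*on every $\eta$-close instance.*

**Theorem 2.2.** *Fix $\eta>1$. For all sufficiently large $m$, there is a forecast with at most $m$ agents on which every randomized online algorithm has competitive ratio $(\log m)^{\Omega(\log\eta)}$ for the MaxMin objective on $\eta$-close instances. The constant in $\Omega(\cdot)$ is absolute.*

### 2.2 Reduction to Site Covering

In the *site covering* problem, we know a finite set $Y$ of sites in a pseudometric space with distance $d$. Points of unit mass arrive online. An arrival and a site are *adjacent*, or *neighbors*, if their distance is at most 1. We are promised that the sites can be matched to distinct adjacent arrivals. Additional arrivals are allowed.

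When $j$ arrives, we irrevocably send amounts $\sigma_{j,y}\ge0$ to the sites, with $\sum_y\sigma_{j,y}\le1$. The *coverage* of $y$ is $\sum_j\sigma_{j,y}\,\eta^{-d(j,y)}$.

**Theorem 2.3.** *For every $\eta\ge2$ and integer $k\ge1$, there is a deterministic online algorithm that gives coverage at least $\gamma=\eta^{-O(k^3)}$ to all but $12\cdot2^{-2^k}|Y|$ sites.*

*Proof of Theorem 2.1.* If $\eta>m$, the even split gives $\ell_i\ge\hat\ell_i/(m\eta)\ge\hat\ell_i/\eta^2$. So assume $\eta\le m$.

Call agent $i$ *rich* if $\sum_y\hat p_{i,y}\ge m\hat\ell_i$, and *poor* otherwise. We split a quarter of every item evenly. This gives each rich agent at least $\hat\ell_i/(4\eta)$.

For the poor agents, define
$$s(y)=\max_{i\text{ poor}}\hat p_{i,y}/\hat\ell_i,\qquad\text{so that}\qquad\sum_y s(y)\le m^2 .$$
Define the distance between two weight vectors by $d(u,v)=\max_i|\log_\eta(u_i/v_i)|$. Partition the sites into classes according to $\lfloor\log_\eta s(y)\rfloor$. Two neighbors of one item have $s$-values within a factor $\eta^2$, so each item has neighbors in at most three classes.

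Take the least $k$ with $12\cdot 2^{-2^k}\le1/(2m^3)$. Then $k=O(\log\log m)$. For each class, run the algorithm of Theorem 2.3 on the items adjacent to that class. The promise holds because of $\pi$. When a run sends $\sigma_{j,y}$ to $y$, allocate a $\sigma_{j,y}/4$ fraction of item $j$ in the proportions $\hat x_{\cdot,y}$. This uses at most three quarters of the item.

Let $Z$ be the set of sites with coverage below $\gamma$. Within a class the $s$-values differ by at most a factor $\eta$, so
$$\sum_{y\in Z}s(y)\le \frac{\eta}{2m^3}\cdot m^2\le\frac12.$$
Since $p_{i,j}\ge\eta^{-d(j,y)}\hat p_{i,y}$, every poor agent gets
$$\ell_i\ \ge\ \frac\gamma4\sum_{y\notin Z}\hat x_{i,y}\hat p_{i,y}\ \ge\ \frac\gamma4\,\hat\ell_i\Big(1-\sum_{y\in Z}s(y)\Big)\ \ge\ \frac\gamma8\,\hat\ell_i .\qquad\square$$

## 3 Covering Almost All Sites

In this section, we prove Theorem 2.3. We use the parameters
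$$L=2^k,\quad W=(6\eta^2)^k,\quad G=32L\lceil W\rceil^2,\quad F=3LG,\quad A=(k+1)(4k+4),$$
and the thresholds $\theta_a=F^{a-A}$ for $a=0,\dots,A$. Note that $F=\eta^{O(k)}$ and $\theta_0=\eta^{-O(k^3)}$.

We ignore arrivals that have no neighbor. We cut the others into *pieces* of mass at most $\theta_0$, and process one piece per *step*.

**Level Sets.** Consider a fractional assignment of pieces to adjacent sites, where the sites have capacities. A site is *open* if it holds less than its capacity. There is a *move* from $z$ to $w$ if $z$ holds mass of a piece adjacent to $w$.

Take a path of moves that starts at a neighbor of piece $j$ and ends at an open site. To *push* $j$ along it, we put some unassigned mass of $j$ on the first site and shift the same amount along each move, using the largest feasible amount. Only the total held by the last site changes. We always use shortest paths, so repeated pushing terminates [EK72].

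For each $a$ we maintain an assignment $M_a$ in which all capacities are $\theta_a$. Each step begins by pushing the new piece in every $M_a$ for as long as possible. The mass that remains is the *surplus* of the piece at level $a$, and it is never assigned in $M_a$.

Let $S_a$ be the set of sites from which no open site can be reached in $M_a$ by zero or more moves. Initially $S_a$ is empty. During a step, $S_a$ always means the set after this update. These assignments are only for bookkeeping and send no real mass.

**Lemma 3.1.** *The level sets have the following properties.*

*(a) $S_a$ only grows. Each site of $S_a$ holds mass $\theta_a$ in $M_a$, and what it holds never changes. A piece that has mass on $S_a$, or has surplus at level $a$, has all its neighbors in $S_a$.*

*(b) Every site of $S_{a+1}$ was already in $S_a$ in the previous step.*

*(c) At the end of the input, $S_a=Y$ for all $a$.*

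**Payments.** A *payment* is a nonnegative combination of sources. A source is either the current piece, whose amount we call *cash*, or a site $z$, whose amount we call a *coupon on $z$*. A coupon will be a claim on cash that $z$ collects later.

An amount $c$ of source $u$ has *value* $c\,\eta^{-d(u,y)}$ at site $y$, and values add. Payments can be scaled and split. By the triangle inequality, a payment of value $v$ at $z$ has value at least $v\,\eta^{-d(z,y)}$ at $y$.

Our main lemma meets a unit demand at almost every site while drawing only very small coupons.

**Lemma 3.2.** *Let $a\ge 0$ and $1\le r\le L$ be integers, and suppose $b=a+4k+4\le A$. There is an online procedure that makes payments to sites with the following properties.*

*(a) A site is paid only while it is in $S_a$. All but $2^{1-L}|Y|$ sites receive total value exactly 1.*

*(b) The cash paid in a step is at most $W^r/\theta_0$ times the mass of the current piece.*

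*(c) Coupons on a site $z$ are drawn only while $z\notin S_b$, and they total at most $W^{-r}$.*

We first derive the covering theorem from these lemmas.

*Proof of Theorem 2.3.* Set
$$D=\frac{\theta_0}{(k+1)W},\qquad D_s=D\,W^{1-2^s},\qquad a_s=s(4k+4).$$
We run $k+1$ *rounds* simultaneously. Round $s\in\{0,\dots,k\}$ is the procedure of Lemma 3.2 with $a=a_s$ and $r=2^s$, with its payments multiplied by $D_s$. Each round uses at most a $DW/\theta_0=1/(k+1)$ fraction of each piece as cash. Let $c_s(z,y)$ be the total coupon on $z$ paid to $y$ in round $s$. Then
$$\sum_y c_s(z,y)\ \le\ D_sW^{-2^s}\ =\ D_{s+1}.\tag{1}$$

Whenever $z$ receives cash in round $s+1$, it immediately forwards a $c_s(z,y)/D_{s+1}$ fraction to each $y$. The forwarded amount counts as cash that $y$ receives in round $s$. Cash that reaches a site in round 0 is actually sent to that site. By (1), forwarding creates no mass.

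Forwarding can be done online. A site $z$ that receives cash in round $s+1$, directly or for one of its coupons, has been paid in that round. So it lies in $S_{a_{s+1}}$, and by Lemma 3.2(c) the numbers $c_s(z,y)$ are already final.

Let $v_s(y)$ be the total value at $y$ of the cash it receives in round $s$, and put $v_{k+1}=0$. The coverage of $y$ is $v_0(y)$. Define the deficit $e_s(y)=\max(D_s-v_s(y),0)$.

The coupons $c_s(z,y)$ have value $c_s(z,y)\eta^{-d(z,y)}$ at $y$. The cash forwarded for them has at least $v_{s+1}(z)/D_{s+1}$ times this value. So if $y$ is paid in full in round $s$, then
$$e_s(y)\ \le\ \sum_z c_s(z,y)\,\frac{e_{s+1}(z)}{D_{s+1}} .$$
Let $q=2^{1-L}$. Summing over $y$ and using (1) gives
$$\sum_y e_s(y)\le qD_s|Y|+\sum_z e_{s+1}(z).$$
Since $\sum_sD_s\le2D$ and $D_{k+1}\le qD$, we get $\sum_ye_0(y)\le3qD|Y|$. Hence at most $6q|Y|=12\cdot2^{-2^k}|Y|$ sites have coverage below $\gamma=D/2=\eta^{-O(k^3)}$. $\square$

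### 3.1 Properties of the Level Sets: Proof of Lemma 3.1

The set $S_a$ contains no open site and is closed under moves. So no push touches it, its holdings never change, and its sites stay in $S_a$. A piece with mass on $S_a$ has all its neighbors in $S_a$ by closure. So does a piece with surplus, since otherwise it could have been pushed further. This proves (a).

Next, we show the following claim. *Suppose the pieces that have arrived and have all their neighbors in a set $S$ can be assigned so that each site of $S$ gets at least $\theta_a$. Then $S\subseteq S_a$.*

Let $Q=S\setminus S_a$. The pieces used for $Q$ have total mass at least $\theta_a|Q|$, and each has a neighbor outside $S_a$. By (a), they have no surplus and no mass on $S_a$. So $M_a$ puts all their mass on $Q$. Thus the sites of $Q$ are full and hold no other pieces. It follows that $Q\cup S_a$ is closed under moves and has no open site, which forces $Q=\emptyset$.

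For (b), let $S$ be the current set $S_{a+1}$, and delete the current piece from $M_{a+1}$. Each site of $S$ keeps at least $\theta_{a+1}-\theta_0\ge\theta_a$, all from pieces whose neighbors lie in $S$. Now apply the claim at the previous step. For (c), apply it with $S=Y$, using the promise and $\theta_a\le1$. $\square$

### 3.2 Squaring the Failure Rate: Proof of Lemma 3.2

Fix $r$ and $b$. The starting level $a$ will vary in the recursion. Let
$$\lambda=\eta^{2r},\qquad\rho=G^{-r},\qquad\Phi=\frac1{16L\rho}.$$
Note that $\Phi$ is an integer.

We define two procedures, $\mathrm{Serve}(h,a)$ and $\mathrm{Phase}(h,a)$. Each receives a set $R$ of sites, called its *clients*. Clients are announced online, each in a step in which it is still outside $S_a$. They are paid only once they are in $S_a$.

A client is *served* when its payments from the procedure reach total value 1. Any excess is discarded. A client *fails* if it is not served by the end of its *deadline*. For $\mathrm{Phase}(h,a)$, the deadline is the step in which the client enters $S_{a+1}$. For $\mathrm{Serve}(h,a)$, it is the step in which the client enters $S_{a+3}$.

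- $\mathrm{Serve}(0,a)$ makes no payments.
- For $h\ge1$, $\mathrm{Serve}(h,a)$ gives its clients to $\mathrm{Phase}(h,a)$. A client that fails there is announced at once to $\mathrm{Phase}(h,a+2)$. By Lemma 3.1(b), it is still outside $S_{a+2}$.
- $\mathrm{Phase}(h,a)$ is Algorithm 1. It runs its own copy of $\mathrm{Serve}(h-1,a+2)$, which we call its *child*.

We use $\mathrm{Serve}(h,a)$ only when $a+4h+4\le b$. This condition passes to the children, and it ensures that every $\mathrm{Phase}(h,a)$ that occurs has $a+6\le b$.

A phase keeps its own fractional assignment on $S_a$, with changing capacities. The *label* of a site is the least number of moves from it to an open site in this assignment, or $\infty$ if there is no such path. To *route* some mass of a piece, we repeatedly push it along a shortest path from a neighbor of minimum label, as long as that label is less than $r$. Any remaining mass is *dropped* permanently.

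A client is *active* from its entry into $S_a$ until it is served or has gone through line 3 below.

---

**Algorithm 1: One step of $\mathrm{Phase}(h,a)$, with $\theta=\theta_a$.**

Routed mass may carry a payment. Whenever a push ends at an active client, that client receives the payment carried by the pushed amount.

1. Each site that entered $S_a$ in this step gets capacity $2\theta$ and a copy of the mass $\theta$ that it holds in $M_a$.

2. Route the level-$a$ surplus of the current piece. Each unit of mass carries cash $\lambda/\theta$.

3. For each active client $y$ that entered $S_{a+1}$ in this step:
   - Let $B(y)$ be the set of sites of $S_{a+1}$ that are within distance $2r$ of $y$ and now have positive capacity.
   - Every site has $L$ bins of size $2\rho$, which are never emptied. The client tries to place one unit of fluid in the bins of $B(y)$. It uses all the free room in first bins, then in second bins, and so on.
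   - If it places at least $1/2$ at sites outside $S_b$, it receives a coupon on each such site equal to $2\lambda$ times the fluid placed there. This serves it. Otherwise it fails.

4. For each site $z$ that entered $S_{a+1}$ in this step:
   - If some active client is within distance $2r$ of $z$, pay one such client a coupon $\lambda/\Phi$ on $z$, and announce $z$ to the child.
   - Otherwise, set the capacity of $z$ to 0 and route all its mass, carrying no payment.

5. Run this step of the child. Whenever it pays value $\varphi>0$ to a site $z$, lower the capacity of $z$ by $2\theta\varphi$. Remove the mass that exceeds the new capacity and route it. Each unit of this mass carries $\lambda/(\theta\varphi)$ times the child's payment.

---

In line 4, $z\notin S_{a+2}$ by Lemma 3.1(b). So the announcement is on time, and $z\notin S_b$. In line 5, at most $2\theta\varphi$ mass is routed, so the phase spends at most $2\lambda$ times the child's payment. A site that the child has served has capacity 0.

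**Observation 3.3.** *An active client is open.*

*Proof.* Its capacity is still $2\theta$. A push uses at most $r$ sites, and a move has length at most 2. So a push ends within distance $2r$ of the current piece (line 2) or of $z$ (lines 4 and 5). In line 4 it therefore cannot end at an active client. In lines 2 and 5, it brings value at least $1/\theta$ per unit of mass. An active client has received value less than 1, so it holds less than $\theta+\theta$. $\square$

The key property of a phase is that the sets $B(y)$ expand, even though they are defined at different times. We prove this in Section 3.3.

**Lemma 3.4.** *For every set $U$ of clients that go through line 3, we have $\big|\bigcup_{y\in U}B(y)\big|\ge|U|/\rho$.*

**Failures.** Let $q_h=2^{1-2^h}$. We show by induction on $h\le k$ that at most $q_h|R|$ clients of $\mathrm{Serve}(h,a)$ fail, however the clients are announced. This is trivial for $h=0$. For $h\ge1$, consider a phase with client set $R$. Its failures are of two kinds.

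First, a client may be unable to place all its fluid. Let $U_t$ be the set of clients that have fluid left after trying the $t$-th bins. Let $U_0$ be the set of all clients that go through line 3. For $t\ge1$, the $t$-th bin of every site in $\bigcup_{y\in U_t}B(y)$ is full. By Lemma 3.4, these bins hold at least $2|U_t|$ units of fluid, all from clients in $U_{t-1}$. So $|U_t|\le|U_{t-1}|/2$, and
$$|U_L|\ \le\ 2^{-L}|R|\ \le\ q_{h-1}|R|/4 .$$

Any other failing client places more than $1/2$ at sites that, at that moment, are in $S_b$ and have positive capacity. Let $z$ be such a site. Since $b\ge a+6$, it entered $S_{a+5}$ in an earlier step. Its capacity is positive, so it was announced to the child and has not been served. Its deadline in the child has passed, so $z$ is a failed client of the child.

Each announcement in line 4 pays value at least $1/\Phi$ to an active client, so the child has at most $\Phi|R|$ clients. By induction, at most $q_{h-1}\Phi|R|$ of them fail. Each holds at most $2\rho L$ fluid. The number of failures of the second kind is therefore at most
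$$2\cdot2\rho L\cdot q_{h-1}\Phi|R|\ =\ q_{h-1}|R|/4 .$$

So a phase fails on at most a $q_{h-1}/2$ fraction of its clients. A client of $\mathrm{Serve}(h,a)$ fails only if it fails in both phases. This happens to at most a $(q_{h-1}/2)^2\le q_h$ fraction, which completes the induction.

**Cash and Coupons.** Let $\alpha_h$ be the worst-case cash that $\mathrm{Serve}(h,\cdot)$ pays in a step, per unit mass of the current piece. Let $\beta_h$ be its worst-case total coupon on one site. Both are 0 for $h=0$.

In one phase, lines 3 and 4 draw at most $4\lambda\rho L+\lambda/\Phi=20L\rho\lambda$ on each site. Counting both phases,
$$\alpha_h\le2\lambda\,(1/\theta_0+2\alpha_{h-1}),\qquad\beta_h\le2\lambda\,(20L\rho+2\beta_{h-1}).$$
By induction, $\alpha_h\le(6\lambda)^h/\theta_0$ and $\beta_h\le20L\rho\,(6\lambda)^h$. Since $(6\lambda)^k\le W^r$ and $G\ge32LW^2$, we get
$$\alpha_k\le W^r/\theta_0,\qquad\beta_k\le20L\,G^{-r}W^r\le W^{-r}.$$
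Every coupon originates in line 3 or line 4 of some phase, on a site outside $S_b$, and is passed upward within the same step.

To obtain Lemma 3.2, run $\mathrm{Serve}(k,a)$ with every site announced at the start. By Lemma 3.1(c), every deadline occurs. So all but $q_k|Y|=2^{1-L}|Y|$ sites are served. $\square$

### 3.3 Expansion at the Deadlines: Proof of Lemma 3.4

We need two facts about the assignment of a phase. By Lemma 3.1(a), a piece has all its neighbors in $S_a$ by the time any of its mass is copied or routed.

**Claim 3.5.** *Labels never decrease.*

*Proof.* Line 1 creates no move from an old site to a new one, so it does not affect old labels. Lowering a capacity and removing the excess opens no site and creates no move.

A push also opens no site. Suppose it puts mass of a piece on a site $w$ of label $t$. Then that piece has no neighbor of label less than $t$. For the first site of the path, this is the routing rule. For a later site, it holds because the piece was on a site of label $t+1$. So no new move leads to a smaller label, and no distance to an open site decreases. $\square$

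**Claim 3.6.** *The total mass ever put on one site is at most $3\theta r$.*

*Proof.* A site $w$ gets mass $\theta$ in line 1. After that, it gets mass only while its label is one of $0,\dots,r-1$.

Consider the period in which its label is $t$. A piece put on $w$ during this period has no neighbor of label less than $t$, and by Claim 3.5 this remains true. A push through $w$ in this period removes only mass of a piece that has a neighbor of label $t-1$. So, within the period, the newly placed mass can leave $w$ only through capacity reductions. A reduction removes no more mass than the capacity it takes away. Hence at most $2\theta$ is put on $w$ during the period. The total is at most $\theta+2\theta r\le3\theta r$. $\square$

*Proof of Lemma 3.4.* For $y\in U$, let $\tau_y$ be the moment at which $y$ goes through line 3. For $t=0,\dots,r$, let $V_t$ be the set of sites $z$ for which there is some $y\in U$ such that

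- $d(y,z)\le2t$, and
- at time $\tau_y$, the site $z$ is in $S_{a+1}$ and has label at most $t$.

By Observation 3.3, $U\subseteq V_0$. A site with a finite label has positive capacity, so $V_r\subseteq\bigcup_{y\in U}B(y)$. It suffices to show that $|V_{t+1}|\ge G|V_t|$ for $t<r$.

Let $X$ be the set of pieces that have mass on $V_t$ in the final assignment $M_{a+1}$. By Lemma 3.1(a), their total mass is at least $F\theta|V_t|$.

Take $j\in X$, a site $z\in V_t$ that holds it in $M_{a+1}$, and a client $y$ that witnesses $z\in V_t$. The holdings of $z$ in $M_{a+1}$ were final at time $\tau_y$. So by that time $j$ had arrived, and all its neighbors were in $S_{a+1}\subseteq S_a$. All the mass of $j$ had therefore entered the phase through lines 1 and 2.

At time $\tau_y$, the neighbor $z$ of $j$ has label at most $t<r$. By Claim 3.5, no mass of $j$ has been dropped. So all of it lies on neighbors of $j$. Each site that holds some of it is in $S_{a+1}$, has label at most $t+1$, and is within distance $2t+2$ of $y$. Thus at time $\tau_y$, all the mass of $j$ lies on $V_{t+1}$.

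Every piece of $X$ is therefore put on $V_{t+1}$ in its entirety at some time. By Claim 3.6,
$$3\theta r\,|V_{t+1}|\ \ge\ F\theta\,|V_t| .$$
Since $F=3LG$ and $r\le L$, we get $|V_{t+1}|\ge G|V_t|$. $\square$

## 4 A Lower Bound for All Online Algorithms

In this section, we prove Theorem 2.2. The distance between two edges of a graph means their distance in its line graph.

**Lemma 4.1.** *Fix $\eta>1$. For every integer $J\ge1$ there is a connected graph $(V,E)$ of girth at least $2J+4$ such that $|V|\le\eta^{-1/13}|E|$ and $\log|E|=O_\eta(J)$, and at most $4\eta^{r/2}$ edges lie at distance exactly $r$ from any edge.*

*Proof.* For all $\Delta,g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ with at most $4\Delta^g$ vertices [ES63]. We may take it to be connected.

If $\eta\ge16$, use $\Delta=\lfloor\sqrt\eta\rfloor$. Then $|V|/|E|=2/\Delta\le\eta^{-1/5}$, and at most $2\Delta^r$ edges lie at distance $r$ from a given edge.

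If $\eta<16$, use $\Delta=3$ and subdivide each edge into $c=\lceil2/\log_2\eta\rceil\le6/\log_2\eta$ edges. Then $|V|/|E|=1-1/(3c)\le\eta^{-1/13}$. At most $2\cdot2^{\lceil r/c\rceil}\le4\eta^{r/2}$ edges lie at distance $r$ from a given edge. $\square$

*Proof of Theorem 2.2.* Choose an integer $u$ with $\eta^{u/2}\ge4/(1-\eta^{-1/2})$, and a large integer $T$. For $t=1,\dots,T$, let $(V_t,E_t)$ be the graph of Lemma 4.1 for $J_t=2^tT(u+1)$.

**The forecast.** Both the agents and the sites are indexed by $Y=E_1\times\dots\times E_T$. Let $\mathrm{dist}(y,z)$ be the maximum over $t$ of the distance between $y_t$ and $z_t$. Site $z$ has weight $\eta^{-\mathrm{dist}(y,z)}$ for agent $y$.

For each $v\in V_1\times\dots\times V_T$, we also define an *ambiguous item*. A site $z$ is *incident* to $v$ if $v_t$ is an endpoint of $z_t$ for every $t$. The weight of $v$ for an agent is the largest weight of an incident site for that agent. Any two incident sites satisfy $\mathrm{dist}\le1$. So the weights of $v$ are within a factor $\eta$ of those of every incident site.

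**The hidden matching.** Choose a uniformly random agent $e=(e_1,\dots,e_T)$. Let $B_t$ be the set of edges within distance $J_t$ of $e_t$. By the girth bound, $B_t$ is a tree. Extend it to a spanning tree and add one more edge. In the resulting unicyclic graph, vertices can be matched bijectively to incident edges.

This gives an injection $\phi_t:V_t\to E_t$ that maps each vertex to an incident edge. It depends only on $e_t$, and its image contains $B_t$. Let $\psi_t$ be a fixed injection of vertices to incident edges, independent of $e$.

Given $v$, let $t$ be the first index with $\phi_t(v_t)\notin B_t$, or $t=T$ if there is none. Match $v$ to the incident site
$$\big(\phi_1(v_1),\dots,\phi_t(v_t),\ \psi_{t+1}(v_{t+1}),\dots,\psi_T(v_T)\big).$$
The site determines $t$, and hence $v$, so this map is injective. Every site of $B_1\times\dots\times B_T$ is matched.

**The instance.** All ambiguous items arrive first. Then come batches $t=1,\dots,T$. Batch $t$ contains an exact copy of every unmatched site $z$ with $z_s\in B_s$ for all $s<t$ and $z_t\notin B_t$. The instance is $\eta$-close to the forecast, and batch $t$ depends only on $e_1,\dots,e_t$. Giving each agent $y$ the item that corresponds to site $y$ shows that the optimum is at least 1.

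**The load of agent $e$.** All weights are at most 1, and the ambiguous items are allocated independently of $e$. So they give $e$ an expected load of at most $\prod_t|V_t|/|E_t|\le\eta^{-T/13}$.

For batch $t$, condition on $e_1,\dots,e_t$ and on the algorithm's random bits. The agent $e$ is still uniform among $\prod_{s>t}|E_s|$ agents. So its expected share of any item in the batch is at most $1/\prod_{s>t}|E_s|$. Summing over the batch, its expected load is at most
$$\prod_{s<t}|B_s|\cdot\sum_{r>J_t}4\eta^{r/2}\eta^{-r}\ \le\ \prod_{s<t}\eta^{(J_s+u)/2}\cdot\eta^{(u-J_t)/2}\ \le\ \eta^{-T}.$$
The last inequality uses $J_t-\sum_{s<t}J_s=2T(u+1)$.

The expected minimum load is therefore at most $\eta^{-T/13}+T\eta^{-T}\le2\eta^{-T/13}$ for large $T$. Finally, $\log|Y|=O_\eta(T2^T)$. So for large $m$, we can take $T=\lceil\frac12\log_2\log m\rceil$ and have $|Y|\le m$. $\square$

## 5 Tight Bounds for Memoryless Allocations

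In this section, we prove Theorem 1.3. The tradeoff between accuracy and sensitivity of power rules is familiar from the study of soft-max functions [EMMZ20]. We also use the following result.

**Fact 5.1 ([CP23, Theorem 2.2]).** *For every positive weight matrix and every $\alpha$, there are $w_1,\dots,w_m>0$ such that allocating each item $j$ in proportion to $w_ip_{i,j}^\alpha$ gives all agents the same load.*

**Theorem 5.2.** *Fix $\eta>1$. For the MaxMin objective on $\eta$-close instances with at most $m$ agents:*

*(a) some memoryless algorithm has ratio at most $\eta^2\exp(\sqrt{8\ln\eta\,\ln m})$;*

*(b) every memoryless algorithm has ratio at least $\exp((1-o(1))\sqrt{\ln\eta\,\ln m})$.*

*Proof.* (a) Apply Fact 5.1 to the forecast with some $\alpha>0$. Let $\ell^*$ be the common load, and let $u_i=w_i^{1/\alpha}$. The power mean inequality gives $\sum_i b_i^{\alpha+1}/\sum_ib_i^\alpha\ge m^{-1/\alpha}\max_ib_i$ for positive numbers $b_i$. Hence
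$$\ell^*\sum_iu_i=\sum_y\frac{\sum_i(u_i\hat p_{i,y})^{\alpha+1}}{\sum_i(u_i\hat p_{i,y})^{\alpha}}\ \ge\ m^{-1/\alpha}\sum_y\max_iu_i\hat p_{i,y}\ \ge\ m^{-1/\alpha}\,\mathrm{OPT}(\hat P)\sum_iu_i .$$
On an $\eta$-close instance, each share changes by a factor of at most $\eta^{2\alpha}$. Each weight, and the optimum, changes by a factor of at most $\eta$. So the ratio is at most $m^{1/\alpha}\eta^{2\alpha+2}$. Take $\alpha=\sqrt{\ln m/(2\ln\eta)}$.

(b) Let $H\ge1$ be an integer, and let $K=\lceil\eta^H\rceil$. We use $N=\sum_{r=0}^HK^r$ agents. The forecast has one item for each partition of the agents into layers $0,\dots,H$ of sizes $K^0,\dots,K^H$. This item has weight $\eta^{-r}$ for the agents in layer $r$. Let $n$ be the number of items. Giving each item to its layer-0 agent shows that $\mathrm{OPT}(\hat P)\ge n/N$.

Fix a memoryless rule. Let $s_r$ be the total share it gives to layer $r$, averaged over the forecast items and any random bits. Then $\sum_rs_r=1$.

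Pick a uniformly random agent $i$. In every item in which $i$ lies in a layer $r<H$, swap $i$ with a random agent of layer $r+1$. The resulting instance is $\eta$-close, and each of its items equals some forecast item. Conditioned on $r$, the new item is uniformly distributed, and $i$ is a uniform member of its layer $r+1$. So the expected load of $i$ is at most
$$n\left(\sum_{r<H}\frac{K^r}N\cdot\frac{s_{r+1}}{K^{r+1}}+\frac{K^H}N\cdot\frac{s_H}{K^H}\,\eta^{-H}\right)\ \le\ \frac{2n}N\,\eta^{-H}.$$
The optimum is at least $n/(N\eta)$, so the ratio is at least $\eta^{H-1}/2$. Since $\ln N=H^2\ln\eta+O(H)$, we can take $H=(1-o(1))\sqrt{\ln m/\ln\eta}$. $\square$

## 6 Generalization to Well-Behaved Objectives

We now prove the formal version of Theorem 1.1.

**Theorem 6.1.** *Let $f$ be a well-behaved maximization objective, and let $\epsilon\in(0,1)$. There is a deterministic online algorithm that is given a forecast, but not $\eta$, and has competitive ratio at most*

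- *$1/(1-\epsilon)$ if the forecast is exact;*
- *$\eta^{O((\log\log m)^3)}/\epsilon$ on $\eta$-close instances, for every $\eta\ge2$;*
- *$2m/\epsilon$ on all instances.*

*Proof.* Let the plan be optimal for $f$ on the forecast. We divide each item into three parts.

A $1-\epsilon$ fraction is allocated as the plan allocates a not yet used site with identical weights, if there is one. This gives the first bound.

An $\epsilon/2$ fraction is split evenly. Each agent then gets $\epsilon/(2m)$ times its total weight for all items. By monotonicity and homogeneity, this gives the third bound. It also gives the second bound when $\eta>m$.

The last $\epsilon/2$ fraction is shared equally by copies of the algorithm of Theorem 2.1 with parameters $\eta_s=2^{2^s}$, for $s=0,\dots,\lceil\log_2\log_2m\rceil$. Every copy produces a feasible allocation on every input, because the bounds on cash and coupons do not use the promise. If $2\le\eta\le m$, then some copy has $\eta\le\eta_s\le\eta^2$. That copy gives every agent
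$$\ell_i\ge\epsilon\,\eta^{-O((\log\log m)^3)}\hat\ell_i.$$
Monotonicity and homogeneity give the same inequality between $f(\ell)$ and $f(\hat\ell)$. They also give $\mathrm{OPT}(P)\le\eta f(\hat\ell)$, by transferring an allocation of $P$ to the forecast through $\pi$. $\square$

**Items with General Options.** In the model of [CP25], an item is a finite menu of utility vectors in $\mathbb R_{\ge0}^m$, so one choice may benefit several agents. Theorems 2.1 and 6.1 also hold for fractional choices from such menus.

Define the distance between two menus as the least $d$ such that every vector in either menu is within a factor $\eta^d$, coordinatewise, of a vector in the other. An instance is $\eta$-close if its items can be matched bijectively to sites at distance at most 1. The proof of Theorem 2.3 is unaffected by infinite distances. The reduction in Section 2.2 needs only these changes:

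- Let $\hat p_{i,y}$ be the largest $i$-th coordinate in menu $y$, and omit sites with $s(y)=0$.
- Replace the even split by the uniform mixture of the agents' favorite options.
- To use item $j$ for site $y$, replace each option in the plan for $y$ by its counterpart in $j$.

## 7 Conclusion and Future Directions

A forecast that is correct only up to constant factors reduces the competitive ratio of every well-behaved maximization objective to $\exp(O((\log\log m)^3))$. For the Santa Claus objective, a polylogarithmic loss is unavoidable, and memoryless rules lose much more.

Three questions remain. The first is the exact power of $\log\log m$ in the exponent. The second is how small $\eta-1$ must be to allow a ratio of $1+\epsilon$, since our main bound does not improve as $\eta$ approaches 1. The third is whether an algorithm with memory can match Theorem 1.1 from a summary of the forecast that has only a few parameters per agent.
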